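# A Last-Execution Policy Gradient Theorem for Coagent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A coagent network is a policy built from stochastic units that call one another, possibly in cycles, and that may share parameters. Its policy gradient theorem credits every execution of every coagent, so the variance of the resulting learning rule grows with the length of a run. We prove that a coagent with Markov inputs needs to be credited only once per input, for the last output it produced there. For bounded scores, the new theorem holds whenever the expected number of *distinct* inputs in a run is finite. No smaller moment suffices, and no moment of the run length is needed. The theorem gives a local learning rule without a critic. With $m$ inputs, mean run length $T$ and $n\ge m^2/T$ runs, its mean squared error is $O(\min\{T,m^2\}/n)$, against $\Theta(T/n)$ in the worst case for the usual rule. This rate is minimax optimal. Lastly, for finite networks, the last outputs give an exact formula for the return at every other parameter, and an exact gradient for networks that never stop.

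## 1 Introduction

**Background and related works.** Coagent networks were introduced by Thomas and Barto (2011). Thomas (2011) showed that a feedforward network follows its own policy gradient when each unit runs REINFORCE, and Kostas, Nota and Thomas (2020) extended this to asynchronous networks. Our starting point is Theorem 3.1 of Zini et al. (2020), which uses execution paths to allow cycles, loops and arbitrary parameter sharing. Kostas et al. (2023) gave a formal proof for networks that are both asynchronous and parameter-sharing. All of these theorems sum over every execution. High variance is the acknowledged weakness of the resulting rules, and remedies based on learned critics or approximate inference introduce bias (Gupta et al. 2021; Chung 2021).

Run length is also a difficulty for a single agent. Likelihood ratio formulas with a random horizon are classically justified by conditions on that horizon (Glynn and L'Ecuyer 1995). The standard variance bound under discounting has order $(1-\gamma)^{-3}$ (Yuan, Gower and Lazaric 2022). In continuing tasks, an eligibility trace is either reset at regeneration times and unbounded (Marbach and Tsitsiklis 2001), or discounted and biased (Baxter and Bartlett 2001). Guarantees free of the horizon are known for model-based tabular learning (Zhang, Ji and Du 2022), but these do not provide a local gradient rule.

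Two earlier ideas are closest to ours. The replacing traces of Singh and Sutton (1996) overwrite the trace of a revisited state when estimating values. The last exits of a Markov chain form a random tree with a product law (Anantharam and Tsoucas 1989; Broder 1989; Aldous 1990). We know of no earlier policy gradient theorem based on last exits.

**Contributions and novelties.** In Section 3, we keep the Markov setting of Zini et al. and prove

- a policy gradient theorem that credits only the last execution at each input, valid on countable networks with no moment condition on the run length (Theorem 3.1).

The earlier formulas follow from it term by term, and Section 4 shows that its moment condition is sharp. For finite networks, we also obtain

- an exact expression for the return at any other parameter, and a bounded, unbiased trace for endless execution (Theorem 3.4).

In Section 5, we turn the theorem into

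- a local rule whose error is bounded independently of run length, with a matching minimax lower bound (Theorems 5.1 and 5.2).

The rule uses Markov inputs and a memory carried between runs, and we prove that neither can be dropped. Its variance advantage comes from repeated inputs, so there is none when inputs never repeat. This work is theoretical and reports no experiments.

## 2 Preliminaries

We study runs that end with a payoff $G\in[0,1]$, and write $J=\mathbb E G$. This includes discounted MDPs with rewards in $[0,1]$ and $\gamma<1$. After each primitive action, stop with probability $1-\gamma$ and pay the reward just received. Then $J$ is $1-\gamma$ times the discounted return, and expected visit counts are discounted occupancies.

We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. We use two standard tools.

- **Efron–Stein inequality** (Boucheron, Lugosi and Massart 2013, Theorem 3.1). Let $Y$ be a square-integrable function of independent variables, and let $Y^{(j)}$ be its value after resampling the $j$-th. Then $\mathbb E|Y-\mathbb EY|^2\le\frac12\sum_j\mathbb E|Y-Y^{(j)}|^2$. Martingale convergence extends this to countably many variables.
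- **Le Cam's two-point bound** (Tsybakov 2009, Chapter 2). Suppose a quantity equals $a$ and $-a$ under two data laws with KL divergence at most $1/6$. Then every estimator has mean squared error at least $a^2/2$ under one of them. Indeed, their total variation distance is below $1/2$ by Pinsker's inequality, and $(t-a)^2+(t+a)^2\ge2a^2$.

## 3 Coagent Network

**Definition 1.** A *Markov coagent network* has the following parts.

- Each coagent $o$ has an input set $\mathcal X_o$. Their disjoint union $\mathcal X$ is countable.
- At $x\in\mathcal X_o$, coagent $o$ draws an output $u$ from a finite set with probability $\pi_\theta(u|x)>0$. This probability is differentiable in a finite-dimensional parameter $\theta$, which the coagents may share in any way.
- A rule $\Delta(y|x,u)$, independent of $\theta$, draws either the next input or an element of a countable set of terminal states. Each terminal state carries a payoff in $[0,1]$. The environment is part of $\Delta$.

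A run $X_0,U_0,X_1,U_1,\dots$ starts at a fixed input $x_0$ and reaches a terminal state at time $\tau$. We set $G=0$ if $\tau=\infty$. A random start is modelled by giving $x_0$ a single output. We discard unreachable inputs.

Let $V(x)$ and $Q(x,u)$ be the expected payoffs from $x$ and from $(x,u)$, with $V$ equal to the payoff at terminal states. Let $d(x)$ be the expected number of visits to $x$, and let $s(x,u)=\nabla\log\pi_\theta(u|x)$ be the score. In this notation, the theorem of Zini et al. reads

$$\nabla J=\sum_o\sum_{x\in\mathcal X_o}d(x)\sum_u\nabla\pi_\theta(u|x)\,Q(x,u).\tag{1}$$

**Last executions.** We replace visit counts by the following objects.

**Definition 2.** The *range* of a run is the set $\mathcal R=\{X_k:k<\tau\}$, and $p_x=\mathbb P(x\in\mathcal R)$. For $x\in\mathcal R$, the *last output* $A_x$ is the output produced at the final visit to $x$.

### 3.1 Policy Gradient Theorem

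**Theorem 3.1.** *Suppose the run ends almost surely at $\theta$. Suppose there are numbers $\sigma_x$ and $\delta>0$ such that*

$$\left|\frac{\pi_{\theta+v}(u|x)}{\pi_\theta(u|x)}-1\right|\le\sigma_x|v|\quad\text{for all }x,u\text{ and }|v|\le\delta,\qquad\quad\sum_xp_x\sigma_x<\infty.\tag{2}$$

*Then $J$ is differentiable at $\theta$, and*

$$\boxed{\;\nabla J=\sum_o\sum_{x\in\mathcal X_o}p_x\operatorname{Cov}\big(G,\;s(x,A_x)\,\big|\,x\in\mathcal R\big).\;}\tag{3}$$

*The series converges absolutely and agrees with (1) term by term.*

The main difficulty is that infinitely many inputs change at once, while $\sum_xd(x)$ may be infinite. We handle this with a perturbation bound that involves only the probabilities $p_x$.

**Lemma 3.2.** *Let the run end almost surely under $\pi$, and let $\pi'$ satisfy $|\pi'(u|x)-\pi(u|x)|\le\epsilon_x\pi(u|x)$ for all $x,u$. Then, with $p_x$ computed under $\pi$,*

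$$|J_{\pi'}-J_\pi|\le4\sum_x\epsilon_xp_x.$$

*Proof.* Put $\kappa=\sum_x\epsilon_xp_x$, which we may assume finite. Let $V'$ be the value function of $\pi'$. All expectations below are under $\pi$. Define

$$D(x)=\mathbb E_x[V'(X_1)-V'(x)],\qquad a(x)=\mathbb E_x|V'(X_1)-V'(x)|.$$

The drift of $V'$ under $\pi'$ is zero. Subtracting it from $D$ gives $|D(x)|\le\epsilon_xa(x)$.

Let $w_k$ be the sum of $\epsilon_x$ over the distinct inputs among $X_0,\dots,X_k$. Fix $n$, and let $\zeta$ be the smallest of $n$, $\tau$ and the first $k$ with $w_k>1/2$. Set

$$\mathcal D=\mathbb E\sum_{k<\zeta}|D(X_k)|\le n.$$

Fix an input $x$, with first visit time $t_x$, and consider $Y_k=|V'(X_k)-V'(x)|\in[0,1]$. If $X_k=x$, the conditional mean of $Y_{k+1}-Y_k$ is $a(x)$. At any other input it is at least $-|D(X_k)|$, by Jensen's inequality. Summing over $t_x\le k<\zeta$ gives

$$a(x)\,\mathbb E\,\#\{k<\zeta:X_k=x\}\le p_x+\mathbb E\sum_{t_x\le k<\zeta}|D(X_k)|.$$

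Multiply by $\epsilon_x$ and sum over $x$. The left side is then at least $\mathcal D$, so

$$\mathcal D\le\kappa+\mathbb E\sum_{k<\zeta}w_k|D(X_k)|\le\kappa+\tfrac12\mathcal D.$$

Hence $|\mathbb EV'(X_\zeta)-J_{\pi'}|\le\mathcal D\le2\kappa$.

On $\{\zeta=\tau\}$ we have $V'(X_\zeta)=G$. By Markov's inequality,

$$\mathbb P(\zeta<\tau)\le\mathbb P(\tau>n)+\mathbb P\Big(\sum_{x\in\mathcal R}\epsilon_x>\tfrac12\Big)\le\mathbb P(\tau>n)+2\kappa.$$

Letting $n\to\infty$ finishes the proof. ∎

*Proof of Theorem 3.1.* Every pair $(x,u)$ is reached with positive probability, so the run ends almost surely from each of them. In particular, every $d(x)$ is finite.

*Step 1: one input.* Let $f$ satisfy $\sum_u\pi_\theta(u|x)f(u)=0$. By the strong Markov property, $\mathbb E[G\mid x\in\mathcal R]=V(x)$. The same property, applied at the first return to $x$, gives

$$Q(x,u)-V(x)=\mathbb E_{x,u}\big[(G-V(x))\,\mathbf 1\{\text{no return to }x\}\big].$$

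Now split $\mathbb E[(G-V(x))f(A_x);\,x\in\mathcal R]$ according to the time $k$ of the last visit to $x$. The $k$-th part equals

$$\mathbb P(X_k=x)\sum_u\pi_\theta(u|x)f(u)\big(Q(x,u)-V(x)\big).$$

Summing over $k$, we obtain

$$p_x\operatorname{Cov}\big(G,f(A_x)\mid x\in\mathcal R\big)=d(x)\sum_u\pi_\theta(u|x)f(u)Q(x,u).\tag{4}$$

With $f=s(x,\cdot)$, this identifies the terms of (1) and (3). Call their common value $c_x$. Since (2) implies $|s(x,u)|\le\sigma_x$, we have $|c_x|\le p_x\sigma_x$. This gives absolute convergence.

*Step 2: finitely many inputs.* Fix a finite $K\subseteq\mathcal X$. Consider the hybrid network that uses $\theta+v$ on $K$ and $\theta$ elsewhere. Denote its return, visit counts and visit probabilities by $J^v$, $d^v$ and $p^v$.

The transition matrix between successive visits to $K$ is continuous in $v$, and has spectral radius below one at $v=0$. Thus, for small $v$, the counts $d^v(x)$ with $x\in K$ are finite and continuous in $v$. Stretches outside $K$ are governed by $\theta$, so the hybrid run also ends almost surely.

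Under the hybrid, $V$ has zero drift outside $K$. Telescoping it along the run yields

$$J^v-J(\theta)=\sum_{x\in K}d^v(x)\sum_u(\pi_{\theta+v}-\pi_\theta)(u|x)\,Q(x,u)=v\cdot\sum_{x\in K}c_x+o(|v|).\tag{5}$$

Next fix $y\notin K$, and let $h(x)$ be the probability under $\theta$ of reaching $y$ from $x$. Then $p_xh(x)\le p_y$. Before $y$ is hit, the hybrid drift of $h$ is zero outside $K$, and at most $\sigma_x|v|h(x)$ at $x\in K$. Telescoping $h$ until the run hits $y$ or ends gives

$$p^v_y\le p_y\Big(1+|v|\sum_{x\in K}\frac{\sigma_xd^v(x)}{p_x}\Big).$$

For small $v$, we therefore have $p_y^v\le2p_y$ simultaneously for all $y\notin K$.

*Step 3: the remaining inputs.* Apply Lemma 3.2 with the hybrid as $\pi$ and with $\pi'=\pi_{\theta+v}$. For small $v$,

$$|J(\theta+v)-J^v|\le8|v|\sum_{y\notin K}p_y\sigma_y.$$

Together with (5), this gives

$$\limsup_{v\to0}\frac{\big|J(\theta+v)-J(\theta)-v\cdot\sum_xc_x\big|}{|v|}\le9\sum_{y\notin K}p_y\sigma_y.$$

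The right side tends to zero as $K$ increases to $\mathcal X$. ∎

*Remark 1.* If $\sigma_x$ is bounded, the summability in (2) follows from $\mathbb E|\mathcal R|<\infty$. Making inputs repeat through slow self-loops does not change the range, so $\tau$ may have arbitrarily heavy tails. Termination is assumed only at $\theta$ itself.

*Remark 2.* Condition (2) is automatic in a finite network. If such a network ends from every input, positivity of $\pi_\theta$ can also be dropped. Use (5) with $K=\mathcal X$, and note that an output of probability zero has $\nabla\pi_\theta=0$.

*Remark 3.* For stationary laws of finite chains, relative perturbation bounds that depend on the number of states are classical (O'Cinneide 1993). Lemma 3.2 instead counts only the states a run visits. Its use of $Y_k$ is a discrete version of Tanaka's local time argument.

### 3.2 (A)Synchronous Coagent Networks

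**Synchronous networks.** Suppose a finite feedforward group of coagents acts at each $x$. We regard the tuple of their outputs as a single output $u$. Its probability is a product, so $s=\sum_os_o$, where $s_o$ is the score of coagent $o$ and $\sum_u\pi_\theta(u|x)s_o(x,u)=0$. In the networks of Thomas (2011), $x$ is just the environment state, which every coagent sees.

**Asynchronous networks.** Following Kostas, Nota and Thomas (2020), we add the currently held outputs to $x$ and record in $u$ which coagents fire. A coagent that does not fire has $s_o=0$.

**Corollary 3.3.** *In both settings, under the hypotheses of Theorem 3.1,*

$$\nabla J=\sum_o\sum_xp_x\operatorname{Cov}\big(G,s_o(x,A_x)\mid x\in\mathcal R\big).$$

*In a finite network, the term of coagent $o$ equals $\mathbb E\big[G\sum_{k<\tau}s_o(X_k,U_k)\big]$.*

*Proof.* Expand $s$ in (3), then apply (4) with $f=s_o(x,\cdot)$ and sum over $x$. ∎

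Under the reduction of Section 2, the last expression is the local gradient of Kostas et al. (2020, 2023), up to the factor $1-\gamma$. Each coagent may choose between the two forms separately. One that does not observe $x$ can keep the usual form.

### 3.3 Finite Changes and Endless Execution

Let $\mathcal X$ be finite. Suppose the network has been operating at $\theta$ since the infinite past, and that last outputs are kept from one run to the next. Then $A_x$ is defined for every $x$. Put

$$W=\prod_o\prod_{x\in\mathcal X_o}\frac{\pi_{\theta'}(A_x|x)}{\pi_\theta(A_x|x)},\qquad Z_o=\sum_{x\in\mathcal X_o}s(x,A_x).$$

**Theorem 3.4.** *(a) Suppose runs end almost surely. Read $A$ at the end of a run with payoff $G$. Then, for every $\theta'$,*

$$J(\theta')=\frac{\mathbb E_\theta[GW]}{\mathbb E_\theta[W]}.$$

*(b) Suppose instead that there are no terminal states and the chain of inputs is irreducible. Let an execution earn $r(x,u)$ and take time $c(x,u)\ge0$, with $c\not\equiv0$. Let $\eta=\mathbb Er/\mathbb Ec$ be the stationary reward per unit time. Read $A$ just after an execution. Then*

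$$\eta(\theta')=\frac{\mathbb E_\theta[rW]}{\mathbb E_\theta[cW]},\qquad\nabla\eta=\frac1{\mathbb Ec}\sum_o\mathbb E\big[(r-\eta c)Z_o\big].$$

The proof is in Appendix A. The weight $W$ has one factor per input, however long the run is. The trace $Z_o$ gives the exact gradient, and its size is bounded independently of mixing and recurrence times.

## 4 Examples and Applications

**1) Hierarchical option-critic.** Take the model of Riemer, Liu and Tesauro (2018), with $N$ options and an observed finite state space $\mathcal S$. As Zini et al. explain, its inputs consist of a state, an option and a direction of execution, and these inputs are Markov. Formula (3) credits only the last choice and the last termination decision of each option in each state. That is at most $2N|\mathcal S|$ terms per run, for every $\gamma$.

**2) A corridor.** Let the inputs be the integers $x$ with $|x|<k$, starting from $0$. All of them share the policy

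$$\pi_\theta(u)=\tfrac12(1+u\tanh\theta),\qquad u=\pm1.\tag{6}$$

The rule moves from $x$ to $x+u$, paying $1$ at $k$ and $0$ at $-k$. At $\theta=0$ we have $s(x,u)=u$, and we may take $\sigma_x=1$. The gambler's ruin formulas give

$$J(\theta)=\frac1{1+e^{-2k\theta}},\qquad J'(0)=\frac k2,\qquad\mathbb E_0\tau=k^2.\tag{7}$$

So the gradient can be as large as a constant times the range.

**Non-example: a smaller moment of the range.** Let $\phi\ge0$ be any nondecreasing function with $\phi(t)/t\to0$. Choose $k_j\ge2^j$ with $\phi(2k_j)\le2^{-j}k_j$. From the initial input, enter a corridor of half-width $k_j$ with probability $w_j\propto1/k_j$.

Runs end almost surely under every $\theta$, and $\mathbb E\phi(|\mathcal R|)\le\sum_jw_j\phi(2k_j)<\infty$. However, (7) and Fatou's lemma give

$$\liminf_{\theta\to0}\frac{J(\theta)-J(0)}\theta\ge\frac12\sum_jw_jk_j=\infty.$$

Thus no smaller moment can replace $\mathbb E|\mathcal R|$ in Theorem 3.1.

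## 5 Practical Insights From the Theory

A covariance requires centering. In (3), we can center the score by using the last output from an earlier run, so no value function has to be learned.

> **Algorithm 1: Last-execution rule** (for each coagent, with $\theta$ fixed)
>
> 1. On producing output $u$ at input $x$, set $A_x\leftarrow u$.
> 2. When the run ends with payoff $G$, go through the coagent's inputs $x$ visited in this run. For each, add $(G-\frac12)\big(s(x,A_x)-s(x,B_x)\big)$ to a running total, then set $B_x\leftarrow A_x$.
> 3. After $n$ runs, report the total divided by $n$.

Let $\hat g_n$ be the sum of the reports. In a *warm start*, $B$ has been filled by an infinite past of independent runs at $\theta$. In a *cold start*, we read $s(x,B_x)$ as zero until $B_x$ is first set.

**1) Run length no longer controls the error.** Here let $\sigma_x$ be any upper bound on $\max_u|s(x,u)|$, and define

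$$S=\sum_{k<\tau}s(X_k,U_k),\qquad\mathcal I=\mathbb E|S|^2=\mathbb E\sum_{k<\tau}|s(X_k,U_k)|^2,\qquad\Lambda=\sum_{x\in\mathcal R}\sigma_x.$$

The usual rule averages $(G-\frac12)S$. For binary payoffs, its mean squared error is $(\mathcal I/4-|\nabla J|^2)/n$.

**Theorem 5.1.** *In a finite network whose runs end almost surely, the warm-start estimate is unbiased, and*

$$\mathbb E|\hat g_n-\nabla J|^2\le\frac{\min\{\mathcal I,\;8\,\mathbb E\Lambda^2\}}n.$$

*If distinct inputs use disjoint parameters, $\mathbb E\Lambda^2$ can be replaced by $\sum_xp_x\sigma_x^2$. A cold start changes $\hat g_n$ by at most $\sum_xσ_x/(2n)$.*

The proof is in Appendix B. The first term in the minimum is only four times the usual guarantee $\mathcal I/4$, and the second does not involve run length. With $m$ inputs and bounded scores, the error for the gradient of the unnormalized discounted return is $O\big(m^2(1-\gamma)^{-2}/n\big)$. The remaining factor $(1-\gamma)^{-2}$ is just the squared scale of that return.

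**2) The rate is optimal, and both ingredients are needed.** Let $\mathcal N(m,T)$ be the class of networks with a scalar parameter, at most $m$ inputs, $|s|\le1$ and $\mathbb E\tau\le T$, where $T\ge2$. An estimator knows the policies and observes $n$ independent runs at $\theta$, but does not know $\Delta$.

**Theorem 5.2.**

*(a) The minimax mean squared error for $\nabla J$ over $\mathcal N(m,T)$ lies between*

$$\frac{\min\{T,m^2\}}{512\,n}\qquad\text{and}\qquad\frac{12\min\{T,m^2\}}n.$$

*Algorithm 1 with a cold start achieves the upper bound whenever $n\ge m^2/T$.*

*(b) Every function of a single run that is unbiased throughout $\mathcal N(1,T)$ has variance at least $T/4$ on some member of that class.*

*(c) Suppose the coagent has one visible input, while $\Delta$ keeps a hidden state with three values. Then every estimator has worst-case mean squared error at least $\frac1{128}\min\{1,\frac T{2n}\}$ over such networks with $|s|\le1$ and $\mathbb E\tau\le T$.*

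The proof is in Appendix C. By (b), no baseline or control variate fixed in advance can remove the dependence on $T$ from the usual rule.

**3) Learning in a number of runs independent of their length.** Consider a network with $m$ inputs whose runs end almost surely. Suppose $|s|\le\sigma$ and $\|\nabla^2\log\pi_\theta\|\le\beta$ for all $\theta$. With $Z=\sum_oZ_o$, differentiating Theorem 3.4(a) twice gives

$$\nabla^2J=\mathbb E\Big[(G-J)\big((Z-\mathbb EZ)(Z-\mathbb EZ)^\top+\nabla Z\big)\Big].$$

So $J$ is $L$-smooth with $L=m^2\sigma^2+m\beta$. The step $\theta\leftarrow\theta+\hat g_n/L$ therefore changes $J$ by at least $(|\nabla J|^2-|\hat g_n-\nabla J|^2)/(2L)$. Take $M$ such steps, each with a cold start. Telescoping and applying Theorem 5.1, we get

$$\frac1M\sum_{j<M}\mathbb E|\nabla J(\theta_j)|^2\le\frac{2L}M+\frac{12m^2\sigma^2}n.$$

Neither term depends on $\gamma$ or on the length of execution paths. This bound counts runs, and each run must still be executed.

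## 6 Conclusion and Future Works

For coagents with Markov inputs, the gradient is determined by the last output at each input. The range of a run can thus replace its length, both in the hypotheses of the policy gradient theorem and in the error of the learning rule. Two questions remain open here. One is whether approximate revisits give a similar gain for continuous inputs. The other is how the rule behaves when its memory is kept while $\theta$ changes.

## A The Law of the Last Outputs

The product law below is the classical last-exit tree law cited in the introduction. We derive it because Appendix B also needs the reversed dynamics. The device of stepping backward along a cycle comes from rotor walks (Holroyd et al. 2008).

**Tables.** An *arrow* at $x$ is a pair $e=(u,y)$ of positive weight $w(e)=\pi_\theta(u|x)\Delta(y|x,u)$. It points to $y$. A *table* $F$ assigns an arrow to each input, and $w(F)$ is the product of their weights. Each execution overwrites the arrow at its input.

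When there are terminal states, we treat them as one vertex $\partial$, while keeping their labels in the arrows. The vertex $\partial$ has a fixed arrow of weight one pointing to $x_0$.

We call $F$ *rooted at* $x$ if following arrows from any vertex leads to $x$. Two facts follow directly from this definition.

- Being rooted at $x$ does not depend on the arrow at $x$.
- A rooted table has exactly one cycle, and its roots are the vertices of that cycle.

Let $\mu_\theta$ be the law on tables rooted at $\partial$ that is proportional to $w$. Such tables exist because every input can reach a terminal state.

The *backward procedure* starts at $\partial$ with a table rooted there. It moves to the predecessor of its position on the cycle of the current table. If the new position is $\partial$, it stops. Otherwise it replaces the arrow there by a fresh draw from $w$, and repeats.

**Lemma A.1.** *Let $F\sim\mu_\theta$, and let an independent run turn $F$ into $F'$. Then $F'\sim\mu_\theta$. Given $F'$, the visited inputs and the overwritten arrows, read in reverse order, are distributed as the positions and draws of the backward procedure started from $F'$.*

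*Proof.* Let $F^{(k)}$ be the table before execution $k$, so that $F^{(0)}=F$ and $F^{(\tau)}=F'$. Put $X_{-1}=X_\tau=\partial$. By the two facts and induction, $F^{(k)}$ is rooted at $X_k$, and $X_{k-1}$ precedes $X_k$ on its cycle.

Suppose execution $k$ writes $e_k$ over $\tilde e_k$. If the backward procedure starts from $F'$ and draws $\tilde e_{\tau-1},\dots,\tilde e_0$, it retraces the run and stops with table $F$. This maps forward histories injectively to terminating backward histories.

Since $w(F^{(k)})w(e_k)=w(F^{(k+1)})w(\tilde e_k)$, we have

$$\mu_\theta(F)\prod_{k<\tau}w(e_k)=\mu_\theta(F')\prod_{k<\tau}w(\tilde e_k).$$

So the map preserves probability when the backward procedure starts from $\mu_\theta$. The forward probabilities sum to one, and hence the two laws coincide. ∎

*Proof of Theorem 3.4.* (a) Every arrow is eventually overwritten. By Lemma A.1, the table produced by an infinite past therefore has law $\mu_\theta$.

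Follow the arrows from $x_0$ at the end of a run. They pass through inputs of that run with increasing last visit times, and so lead to its terminal state. Thus $G$ is a function of the final table, and this function does not depend on $\theta$. It follows that $J(\theta')=\mathbb E_{\mu_{\theta'}}G$ for every $\theta'$. The factors of $\Delta$ cancel in the ratio of weights, so $\mu_{\theta'}\propto W\mu_\theta$. This proves (a).

(b) Give weight $w(F)$ to each pair $(F,x)$ with $F$ rooted at $x$. One execution first moves $x$ along its arrow, and then redraws the arrow at the new position. The first operation permutes the cycle of $F$, so it preserves these weights. The second preserves them by the first fact above.

The normalized weights are therefore invariant. Under them, the position is the stationary input chain and the table holds its most recent exits. Passing from $\theta$ to $\theta'$ multiplies the weights by $W$, which gives the ratio formula. Differentiating it at $\theta'=\theta$, where $W=1$ and $\nabla W=\sum_oZ_o$, gives the gradient. ∎

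## B Proof of Theorem 5.1

Write $n\hat g_n=\sum_{i=1}^n\Gamma_i$, where $\Gamma_i$ is the contribution of run $i$. Earlier runs have indices $i\le0$.

**Unbiasedness.** The stored output $B_x$ is independent of the current run, and has the law of $A_x$ given $x\in\mathcal R$. The contribution of $x$ to $\mathbb E\Gamma_i$ is therefore its term in (3). So $\mathbb E\Gamma_i=\nabla J$.

**The bound by $\mathcal I$.** We use a forward–backward martingale decomposition, in the manner of Lyons and Zheng (1988). Let $S_i$ be the total score of the arrows written in run $i$, and $\tilde S_i$ that of the arrows overwritten. Telescoping at each input gives

$$\Gamma_i=(G_i-\tfrac12)S_i-(G_i-\tfrac12)\tilde S_i.$$

Let $F_i$ be the table after run $i$. By Lemma A.1, given $F_i$, the sum $\tilde S_i$ is a martingale with bounded increments, stopped at an integrable time. It visits the same inputs as the forward run. Hence

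$$\mathbb E[\tilde S_i\mid F_i]=0,\qquad\mathbb E|\tilde S_i|^2=\mathbb E\sum_{k<\tau}\sum_u\pi_\theta(u|X_k)|s(X_k,u)|^2=\mathcal I.$$

The payoff $G_i$ is a function of $F_i$. For $j>i$, the pair $(G_j,\tilde S_j)$ is a function of $F_i$ and of later, independent runs. Thus the variables $(G_i-\frac12)\tilde S_i$ have mean zero and are orthogonal. Their average has $L^2$ norm at most $\frac12\sqrt{\mathcal I/n}$.

The variables $(G_i-\frac12)S_i$ are independent, and their mean is $\nabla J$ by the above. Their average is within $\frac12\sqrt{\mathcal I/n}$ of $\nabla J$ in $L^2$. The triangle inequality now gives the bound $\mathcal I/n$.

**The bound by the range.** Resample run $j$, and mark the new copy with primes. Since $|\Gamma_j|\le\Lambda_j$, its own contribution changes by at most $\Lambda_j+\Lambda_j'$.

For each $x\in\mathcal R_j\cup\mathcal R'_j$, the term at $x$ in the next run that visits $x$ changes by at most $\sigma_x$. No other term changes. So $\sum_{i=1}^n\Gamma_i$ changes by at most

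$$(\Lambda_j+\Lambda_j')\mathbf 1\{1\le j\le n\}+C_j,\qquad C_j=\sum_{x\in\mathcal R_j\cup\mathcal R_j'}\sigma_x\mathbf 1\{1\le j+H_{j,x}\le n\},$$

where $j+H_{j,x}$ is the first run after $j$ to visit $x$.

The waiting time $H_{j,x}$ is independent of both copies of run $j$, and its law does not depend on $j$. Therefore $\sum_j\mathbb P(1\le j+H_{j,x}\le n)=n$. Using $C_j\le\Lambda_j+\Lambda_j'$, we get

$$\sum_j\mathbb EC_j^2\le\sum_j\mathbb E\big[(\Lambda_j+\Lambda_j')C_j\big]\le n\,\mathbb E(\Lambda+\Lambda')^2\le4n\,\mathbb E\Lambda^2.$$

The Efron–Stein inequality and $(a+b)^2\le2a^2+2b^2$ bound the variance of $\sum_{i=1}^n\Gamma_i$ by $8n\,\mathbb E\Lambda^2$.

The same argument, applied to the terms of one input $x$, gives $8np_x\sigma_x^2$. With disjoint parameters, different inputs contribute to orthogonal subspaces, so these bounds add.

**Cold start.** For each $x$, only its first contribution differs from the warm start, and by at most $\sigma_x/2$. ∎

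## C Proof of Theorem 5.2

All lower bounds use policy (6) at $\theta=0$. For $|\lambda|\le\frac14$, the KL divergence between Bernoulli laws with means $\frac{1+\lambda}2$ and $\frac{1-\lambda}2$ is

$$\lambda\log\frac{1+\lambda}{1-\lambda}\le\frac83\lambda^2.\tag{8}$$

**(a) Upper bound.** By Theorem 5.1, the root mean squared error with a cold start is at most

$$\sqrt{\min\{T,8m^2\}/n}+\frac m{2n}.$$

If $n\ge m^2/T$, this is at most $(\sqrt8+\frac12)\sqrt{\min\{T,m^2\}/n}$, and $(\sqrt8+\frac12)^2<12$. Otherwise $T<m^2$, and the usual rule has mean squared error at most $T/(4n)$.

**(a) Lower bound.** Take the corridor with

$$k=\Big\lfloor\min\Big\{\sqrt T,\frac{m+1}2\Big\}\Big\rfloor\ge\frac12\min\{\sqrt T,m\}.$$

On exit at $\pm k$, pay $1$ with probability $(1\pm\lambda)/2$, and $0$ otherwise. By (7), this network lies in $\mathcal N(m,T)$ and has $J'(0)=\lambda k/2$.

Compare $\lambda=1/(4\sqrt n)$ with its negative. By (8), the KL divergence for $n$ runs is at most $1/6$. The two-point bound gives an error of at least $k^2/(128n)$, as required.

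**(b)** After output $\pm1$, let the single input repeat with probability $r_\pm\in[0,1-1/T]$. Otherwise the run ends with a Bernoulli payoff of mean $g_\pm$. Let $\psi(\mathbf u,G)$ be unbiased, where $\mathbf u$ is the sequence of outputs, and put $D(\mathbf u)=\psi(\mathbf u,1)-\psi(\mathbf u,0)$.

Recall that $J'(0)=\mathbb E[GS]$. Subtracting the unbiasedness equations for $(g_+,g_-)=(1,0)$ and $(0,0)$ gives

$$\mathbb E\big[(D-S)\,\mathbf 1\{U_{\tau-1}=1\}\big]=0\qquad\text{for all }r_+,r_-.$$

The left side is $1-r_+$ times an absolutely convergent power series in $(r_+,r_-)$, so every coefficient vanishes. This says that the average of $D$ over the orderings of the non-final outputs equals $S$. The same holds when the final output is $-1$.

Now take $r_\pm=1-1/T$ and $g_\pm=\frac12$. The orderings are equally likely, and $G$ is an independent fair bit. By Jensen's inequality,

$$\operatorname{Var}\psi\ge\mathbb E\operatorname{Var}(\psi\mid\mathbf u)=\tfrac14\mathbb ED^2\ge\tfrac14\mathbb ES^2=\tfrac T4.$$

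**(c)** Put $q=2/T$. The hidden state $z$ starts at $0$. While $z=0$, each execution copies its output into $z$ with probability $q$. Once $z=\pm1$, each further execution ends the run with probability $q$, and the payoff is Bernoulli with mean $(1+\lambda z)/2$. Then $\mathbb E\tau=T$ and $J'(0)=\lambda/2$.

Given $\tau$ and the outputs, the copied execution is uniform among the first $\tau-1$. So the payoff has conditional mean $(1+\lambda\bar u)/2$, where $\bar u$ is the average of those outputs. Since $\mathbb P(\tau=t)=(t-1)q^2(1-q)^{t-2}$, we have

$$\mathbb E\bar u^2=\mathbb E\frac1{\tau-1}=q.$$

By (8), the observed laws of $n$ runs under $\lambda$ and $-\lambda$ have KL divergence at most $\frac83nq\lambda^2$. Choose $\lambda=\frac14\min\{1,(nq)^{-1/2}\}$. The two-point bound gives an error of at least

$$\frac{\lambda^2}8=\frac1{128}\min\Big\{1,\frac T{2n}\Big\}.\qquad∎$$
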